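# When Satisfiability Modulo Counting Embeds into Bounded-Width SAT: A Sharp Threshold with Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC), in its one-sided form, asks for decisions that keep model counts above given thresholds. The XOR-SMC algorithm approximates it with a SAT call, at the price of many copies of the counting variables. We locate the threshold at which this blow-up becomes unavoidable for CNF formulas of any fixed width $w\ge3$.

Suppose there are $n$ decision variables, $n^\alpha$ counting variables and an approximation factor $2^{\Theta(n^\beta)}$, where $0\le\beta<\alpha\le1$. Put $\lambda=(w-1)\alpha-(w-2)\beta$.

- If $\lambda<1$, a deterministic algorithm solves the problem with $2^{o(n)}$ SAT calls and no auxiliary variables.
- If $\lambda>1$, some counting predicates need $n^{1+\Omega(1)}$ variables in every embedding into $2^{o(n)}$ CNFs of a given constant width. This bound is unconditional, and the embedding may inspect the predicate with unlimited computation. For $n$ counting variables, a constant factor and target width $w$, the bound is $n^{2-1/w-\eta}$ for any $\eta>0$. Hashing uses $n^{2+o(1)}$ variables.
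- If $\lambda>1$, any $2^{cn}$-time algorithm for the problem gives a $2^{(c+o(1))n}$-time satisfiability algorithm for all Boolean formulas of size $n^{1+\delta}$, for some $\delta>0$.

## 1 Introduction

Many decision problems combine logic with probability. A plan must obey hard constraints, and it must also succeed in enough scenarios. Satisfiability Modulo Counting (SMC) expresses such problems as Boolean formulas whose predicates compare model counts with thresholds. In shelter placement, for example, the decision variables choose the sites and the counting variables describe evacuation routes.

Exact SMC is $\mathrm{NP}^{\mathrm{PP}}$-complete. Li, Jiang and Xue (2024) showed that its one-sided approximate version can still be handed to a SAT solver. Their algorithm, XOR-SMC, *embeds* each counting predicate: it replaces the predicate by a formula that can be conjoined with the other constraints. With $n$ decision variables and $m$ counting variables, that formula has $\Omega(nm)$ variables. The same replication occurs in marginal MAP (Xue et al. 2016) and maximum model counting (Fremont, Rabe and Seshia 2017).

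Replication weakens the sense in which approximate SMC is as easy as SAT. Exhaustive search solves the original problem in about $2^{n+m}$ steps, far below the known worst-case bounds for the SAT instance. So it matters whether a better embedding exists. The related lower bounds we know of are black-box (Diehl 2007; Watson 2020; Chakraborty et al. 2023; Vereshchagin 2026). They do not apply to an encoder that reads the clauses.

We prove **a sharp threshold for embedding bounded-width SMC into bounded-width SAT, with no complexity assumption and no black-box restriction**. For width $w$ and approximation factor $2^\Delta$, the threshold lies at

$$m^{w-1}/\Delta^{w-2}=n.$$

When the left side is polynomially smaller, subexponentially many calls suffice, and they need no hashing or auxiliary variables (Theorem 2). When it is polynomially larger, hashing uses about $mT$ variables, where $T=n/\Delta$. In the worst case, every width-$w$ embedding then needs nearly $mT^{1-1/w}$ variables, even with subexponentially many calls (Theorem 4). Any larger constant target width still forces a polynomial blow-up.

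Both results come from one fact: a bounded-width formula is a union of a limited number of sparse formulas. For the algorithm, we apply this to the *counting* variables and guess a sparse formula that describes many models. For the lower bound, we apply it to the *embedding*. An embedding with few variables would give a short description of a large set of feasible decisions. We construct predicates for which no such description exists.

We also give evidence that the threshold applies to algorithms of every kind. On its hard side, approximate SMC is at least as hard as satisfiability for formulas of size $n^{1+\delta}$, with no loss in the exponent (Theorem 6).

## 2 Preliminaries

### 2.1 Bounded-Width Satisfiability

A $w$-CNF is a conjunction of clauses with at most $w$ literals each. Widths are constants, and logarithms are in base two. Circuits and formulas have gates of fan-in at most two. The Tseitin encoding turns a circuit into a 3-CNF with one variable per gate. The inputs determine these variables, so model counts are preserved.

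The standard worst-case bounds for $w$-SAT are functions of the number of variables. A preprint by OpenAI from October 2026 gives deterministic time $2^{O(n(\log\log n)^2/\sqrt{\log n})}$ for every fixed $w$; see Kundu et al. (2026, §4.2) for the statement. We use this only to interpret our theorems. No proof depends on it.

### 2.2 Model Counting and Quantifiers

Without decision variables, approximate counting reduces to SAT with little loss in the exponent (Dell and Lapinskas 2018). For bounded width and thresholds that are a constant fraction of all assignments, even exact comparison takes polynomial time (Akmal and Williams 2021). Our thresholds may be exponentially small fractions.

Calabro, Impagliazzo and Paturi (2013) showed that one quantifier alternation lets a 3-CNF simulate wider clauses. The selector in Section 5 is a counting gadget in the same spirit.

### 2.3 Sparsification

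The next lemma is the sparsification lemma of Impagliazzo, Paturi and Zane (2001), with the accounting of Calabro, Impagliazzo and Paturi (2006). We need the exact exponent $r-1$ when $D$ is polynomially large, so Appendix A gives a proof.

**Lemma 1.** *For every $r\ge1$ there is a constant $c_r$ such that, for all integers $v,D\ge1$, every $r$-CNF on $v$ variables is equivalent to a disjunction of at most $2^{c_r(v/D)\log 2v}$ $r$-CNFs on the same variables. Each has at most $3^rvD^{r-1}$ clauses.*

## 3 Problem Formulation

We study the one-sided SMC problem for which XOR-SMC has guarantees:

$$\phi(\mathbf x)\wedge\bigwedge_{i=1}^k\big(b_i\Rightarrow Z_i(\mathbf x)\ge2^{q_i}\big),\qquad Z_i(\mathbf x)=\sum_{\mathbf y_i}f_i(\mathbf x,\mathbf y_i).\tag{1}$$

The $n$ decision variables $\mathbf x$ include the $b_i$. The vector $\mathbf y_i$ has $m_i\ge1$ variables, and $m=\sum_i m_i$. The instance has width $w$ if $\phi$ and all the $f_i$ are $w$-CNFs.

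The *$\Delta$-gap problem* requires the answer True if (1) is satisfiable with every $q_i$ raised by $\Delta$. It requires False if (1) is unsatisfiable.

Fix $w\ge3$ and $0\le\beta<\alpha\le1$. The *regime $(w,\alpha,\beta)$* consists of width-$w$ instances with $m\le n^\alpha$ and $\Delta=\lceil c_0n^\beta\rceil$, for an arbitrary fixed $c_0>0$. Constant-factor approximation is the case $\beta=0$. We write

$$\lambda=(w-1)\alpha-(w-2)\beta.$$

**Embeddings.** Fix one predicate $(f,q)$ with count $Z$. A list of CNFs $E_j(\mathbf x,\mathbf z)$ *accepts* $\mathbf x$ if some $E_j(\mathbf x,\cdot)$ is satisfiable. The list is *sound* if every accepted $\mathbf x$ has $Z(\mathbf x)\ge2^q$.

A *$\Delta$-embedding* is a distribution over lists such that, whenever $Z(\mathbf x)\ge2^{q+\Delta}$,

$$\Pr[\text{the list is sound and accepts }\mathbf x]\ge1/3.$$

The distribution may depend on $f$ in any way. Variable counts are per formula and include $\mathbf x$.

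Adaptive calls give no extra power. Suppose an algorithm knows $f$, handles every Boolean function $\phi$ with error at most $1/3$, and accesses $\phi$ only by asking whether $\phi\wedge E$ is satisfiable. Run it with $\phi$ equal to the set $\{\mathbf x:Z(\mathbf x)<2^q\}$, and list its sound queries. Adding to $\phi$ one point with count at least $2^{q+\Delta}$ must change the output with probability at least $1/3$. That can happen only if a sound query accepts the point. Hence the list is an embedding.

**The hashing embedding.** For comparison, we record the cost of the XOR-SMC construction when $8\le\Delta\le n$. Assume $q+\Delta\le m$, since otherwise the empty list works. Let $c=\lfloor\Delta/2\rfloor$ and $T=\lceil4(n+2)/c\rceil$. Require $f(\mathbf x,\mathbf y^{(t)})$ for every $t\le T$, and require $h_t(\mathbf y^{(t)})=0$ for a majority of $t$. The $h_t$ are independent random affine Toeplitz maps to $q+c$ bits.

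For any $\mathbf x$ outside the gap, each copy errs with probability at most $2^{-c}$, by Markov's or Chebyshev's inequality. The majority errs with probability at most $2^{T-cT/2}\le2^{-n-2}$, so a union bound covers all $\mathbf x$. Toeplitz maps have quasilinear circuits. The result is a single $w$-CNF, which in the regime $(w,\alpha,\beta)$ has at most

$$n^{\alpha+(1-\beta)+o(1)}\tag{2}$$

variables.

## 4 The Cover-SMC Algorithm

Fix a set $A$ of assignments to $\mathbf y$. The statement that all of $A$ satisfies $f(\mathbf x,\cdot)$ is a $w$-CNF in $\mathbf x$ alone, and it certifies $Z(\mathbf x)\ge|A|$. There are far too many sets $A$ to try. Sparsification shows that sets with short descriptions are enough.

Write $f_i=f_i^0\wedge f_i^1$, where $f_i^0$ consists of the clauses with no decision variable. Write each clause of $f_i^1$ as $C_x\vee C_y$, separating the two kinds of variables.

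**Algorithm 1: Cover-SMC**

1. Set $D=\lceil c_{w-1}m\log(2m)/\Delta\rceil$.
2. For each $i$, start a list $\mathcal L_i$ with the formula $\neg b_i$.
3. For each $i$ and each $(w-1)$-CNF $G(\mathbf y_i)$ with at most $3^{w-1}m_iD^{w-2}$ clauses, enumerate the set $A$ of models of $G\wedge f_i^0$. If $|A|\ge2^{q_i}$, add to $\mathcal L_i$ the formula
$$E_{i,G}(\mathbf x)=\bigwedge\{C_x:\ C_x\vee C_y\in f_i^1\text{ and some element of }A\text{ falsifies }C_y\}.$$
4. Return True if and only if $\phi\wedge E_1\wedge\dots\wedge E_k$ is satisfiable for some choice of $E_i\in\mathcal L_i$.

**Theorem 2.** *Let $w\ge3$ and $1\le\Delta\le m$. Cover-SMC deterministically solves width-$w$ $\Delta$-gap SMC. Its SAT calls have width $w$ and contain only the decision variables. The number of calls, and the remaining time up to a polynomial factor, are at most*

$$2^{O\left(m^{w-1}\Delta^{2-w}\log^{w-1}2m\right)}.$$

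*Proof.* By construction, $E_{i,G}(\mathbf x)$ holds exactly when every element of $A$ satisfies $f_i(\mathbf x,\cdot)$.

**Claim 1: every solution found satisfies (1).** For each $i$, either $b_i$ is false or $Z_i(\mathbf x)\ge|A|\ge2^{q_i}$.

**Claim 2: if $\mathbf x$ satisfies (1) with the raised thresholds, some call succeeds.** Choose $\neg b_i$ whenever $b_i$ is false. Otherwise $Z_i(\mathbf x)\ge2^{q_i+\Delta}$.

Every clause of $f_i^1$ contains a decision variable, so $f_i^1(\mathbf x,\cdot)$ is a $(w-1)$-CNF. By Lemma 1, it is a disjunction of at most $2^\Delta$ of the formulas $G$ in step 3. Their sets $A$ have union equal to the set of models of $f_i(\mathbf x,\cdot)$. One of them therefore has $|A|\ge2^{q_i}$, and $\mathbf x$ satisfies the corresponding $E_{i,G}$.

Finally, there are $2^{O(m_iD^{w-2}\log2m)}$ candidates $G$ for predicate $i$. Multiplying over $i$ gives the stated bound, which also absorbs the cost of enumerating the sets $A$. ∎

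The proof remains valid with $m$ replaced by any upper bound on it. In the regime $(w,\alpha,\beta)$, Cover-SMC thus makes $2^{n^{\lambda+o(1)}}$ calls. If $\lambda<1$, the SAT algorithm quoted in Section 2.1 gives a total running time of $2^{o(n)}$.

## 5 Lower Bound 1: All Bounded-Width Embeddings

**Problem Formulation.** We view the decision as a long list of addresses in large random tables. It is feasible if nearly all the addressed entries are good. A counting predicate needs only a few lookup circuits to check this, because it sums over which address to inspect. We show that a SAT formula cannot share its variables so well.

The following gadget performs the choice of address.

**Lemma 3 (Selector).** *Let $w\ge3$ and let $B$ be a power of two. Let $\rho_1,\dots,\rho_B$ be lists of length $\ell$ whose entries are decision variables or constants. One can construct in polynomial time a $w$-CNF with $O(\ell B^{1/(w-1)})$ counting variables, including outputs $\mathbf v\in\{0,1\}^\ell$, with the following property. For each $\mathbf x$ it has exactly $B$ models, and the $j$-th has $\mathbf v=\rho_j(\mathbf x)$.*

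*Proof.* Split $\log B$ index bits into $w-1$ nearly equal chunks. Using $O(\ell B^{1/(w-1)})$ Tseitin gates, define

$$e_{i,a}=[\text{chunk }i=a],\qquad e'_{a,t,c}=[\text{chunk }w-1=a\text{ and }v_t=c].$$

For every index $j=(a_1,\dots,a_{w-1})$, every $t\le\ell$ and every bit $c$, add the clause

$$\neg e_{1,a_1}\vee\dots\vee\neg e_{w-2,a_{w-2}}\vee\neg e'_{a_{w-1},t,c}\vee[\rho_{j,t}=c].$$

Its last term is a literal or a constant, so its width is at most $w$. Given the index $j$, these clauses hold exactly when $\mathbf v=\rho_j(\mathbf x)$. The gates are then determined. ∎

Roughly $\Delta$ selectors, each over $n/\Delta$ lists, fit into $m$ variables on one side of the threshold, because

$$\lambda>1\iff\beta+\frac{1-\beta}{w-1}<\alpha.\tag{3}$$

**Theorem 4.** *Fix a regime with $\lambda>1$ and a target width $w'\ge3$. Put*

$$\sigma=\lambda+\alpha-\beta,\qquad\nu=1+\frac{\sigma-1}{w'}>1.$$

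*For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $n$, some predicate in the regime has no $\Delta$-embedding by at most $2^{\varepsilon n}$ $w'$-CNFs with at most $n^{\nu-\eta}$ variables each.*

When $w'=w$, the exponent is

$$\nu=\alpha+(1-1/w)(1-\beta),$$

which should be compared with (2). For $\alpha=1$ and $\beta=0$, it equals $5/3$ at width three and tends to $2$ as the width grows.

**SMC Formulation.** Choose the following parameters.

- The number of groups is $g=3\Delta$.
- The integer $a$ is the largest with $2^a\le\theta n^\alpha/g$, for a small constant $\theta>0$.
- The address length is $\ell=wa$, and the table size is $M=2^\ell$.
- The group size $B$ is the largest power of two with $gB\ell\le n$.

Write $P=gB$. Then $\ell=\Theta(\log n)$ and

$$\ell\le w\log n,\qquad \frac n{2\ell}<P\le\frac n\ell,\qquad gM=\Theta(n^\sigma).$$

Divide $P\ell$ decision variables into $g$ groups of $B$ blocks, with $\ell$ bits per block. The other decision variables are unused.

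A *cell* is a pair in $[g]\times[M]$. A block in group $j$ with value $u$ *points to* the cell $(j,u)$. Declare each cell *good* independently with probability $1/4$. A block is good if it points to a good cell.

Give each group $j$ a selector over its blocks. Split the selector's output into $w$ chunks of $a$ bits, and compute the indicator of every value of every chunk with $O(2^a)$ gates. For each cell $(j,u)$ that is not good, forbid the output $u$ with one clause on $w$ of these indicators.

Let $f$ be the resulting $w$-CNF. It has $O(g2^a+g\ell B^{1/(w-1)})$ counting variables. By (3) and the choice of $\theta$, this is at most $n^\alpha$. Its model count is

$$Z(\mathbf x)=\prod_{j=1}^g\#\{\text{good blocks in group }j\}.$$

Define $q$ by $2^{q+\Delta}=B^g$. If all blocks are good, then $Z=2^{q+\Delta}$. If fewer than $3P/4$ are good, the AM–GM inequality gives

$$Z<(3/4)^{3\Delta}B^g<2^q.\tag{4}$$

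**Result Analysis.** We sparsify the embedding and take a union bound over sparse formulas. Impagliazzo, Paturi and Zane (2001) used this pairing to prove depth-three circuit lower bounds. Here it is applied to projections of formulas with polynomially more variables than inputs.

*Proof of Theorem 4.* We may assume $\eta<(\sigma-1)/w'$. Put $\gamma=n^{-\eta}$, so that $B/M=P/(gM)\le\gamma$ for large $n$.

Call a set $A\subseteq[M]^P$ of block assignments *dense* if its density is at least $2^{-\eta n/(9w)}$. Call it *safe* if each of its elements has at least $3P/4$ good blocks.

**Claim 1: a fixed dense set is safe with probability at most $e^{-\gamma gM/16}$.**

Let $K=\lfloor\gamma M/B\rfloor\ge1$. We pick $K$ elements of $A$ in turn, without looking at which cells are good.

Let $U$ be the set of cells pointed to by earlier picks, and let $U_j$ be its part in group $j$. Throughout, $|U|\le KP\le\gamma gM$. Call a block of an assignment *stale* if it points into $U$, or to the same cell as an earlier block of that assignment.

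Consider a uniformly random assignment. Conditioned on the earlier blocks, a block in group $j$ is stale with probability at most $(|U_j|+B)/M$. Over all blocks, these bounds sum to

$$\frac{B|U|}{M}+\frac{gB^2}{M}\le2\gamma P.$$

Set $t=\lceil P/4\rceil$. By a union bound over sets of $t$ blocks, the probability of at least $t$ stale blocks is at most

$$\frac{(2\gamma P)^t}{t!}\le(8e\gamma)^{P/4}<2^{-\eta n/(9w)}.$$

The last inequality uses $P>n/(2w\log n)$ and large $n$. Since $A$ is dense, it contains an element with fewer than $P/4$ stale blocks. Pick that element.

The final set $U$ depends only on $A$ and has at most $KP$ cells. If $A$ is safe, every pick adds at least $P/2$ new good cells, so $U$ contains at least $KP/2$ good cells. By Hoeffding's inequality, this has probability at most $e^{-KP/8}$. The claim follows from $KP\ge\gamma gM/2$.

**Claim 2: for some choice of good cells, no sparse formula has a dense and safe projection.**

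Put $V=\lfloor n^{\nu-\eta}\rfloor\ge n$ and $D=\lceil V\log^2n/n\rceil$. Fix $V$ variables that include $\mathbf x$. Call a $w'$-CNF on them *sparse* if its number of clauses is at most

$$3^{w'}VD^{w'-1}=n^{\sigma-w'\eta+o(1)}.$$

Its *projection* is the set of block assignments that extend to a model.

There are at most $\exp(n^{\sigma-w'\eta+o(1)})$ sparse formulas. By Claim 1, each has a dense and safe projection with probability at most $\exp(-\Omega(n^{\sigma-\eta}))$. With probability $1-o(1)$, none does. Also, with probability at least $1-ge^{-M/32}=1-o(1)$, every group has at least $M/8$ good cells. Fix a choice with both properties.

**Claim 3: this predicate has no embedding of the stated size, for $\varepsilon=\eta/(10w)$.**

Suppose it has one. The assignments with all blocks good have density at least $8^{-P}$. By averaging, some sound list accepts at least a third of them, with the unused variables set to zero.

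Apply Lemma 1 to every formula in this list. Each becomes a disjunction of $2^{O((V/D)\log V)}=2^{o(n)}$ sparse formulas. One of these sparse formulas has a projection of density at least

$$\tfrac13\,8^{-P}\,2^{-\varepsilon n-o(n)}=2^{-\varepsilon n-o(n)}.$$

This projection is dense. It is also safe, by soundness and (4). This contradicts Claim 2. ∎

**Native XOR constraints.** For $\eta$ as in the proof, the bound survives if each CNF is conjoined with an arbitrary circuit of size $O(n^{\sigma-2\eta})$ on its variables. Such circuits multiply the count in Claim 2 by only $\exp(n^{\sigma-2\eta+o(1)})$. Any system of XOR constraints has a circuit of size $O(V^2)$. So for $w'=w\ge4$, $\alpha=1$ and $\beta=0$, the bound $n^{2-1/w-\eta}$ also holds when XOR constraints of any length are free.

**The number of calls in Theorem 2.** The exponent $\lambda$ is optimal among bounded-width embeddings without auxiliary variables. For $\alpha<\lambda'<\lambda$, apply Theorem 4 to $\lfloor n^{\lambda'}\rfloor$ of the decision variables, in the regime $(w,\alpha/\lambda',\beta/\lambda')$ with gap constant $2c_0$. Fix the other decision variables to zero. This shows that $2^{\Omega(n^{\lambda'})}$ formulas are needed.

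## 6 Lower Bound 2: Arbitrary Algorithms

**Problem Formulation.** An SMC algorithm need not use an embedding. To cover all algorithms, we reduce from satisfiability of formulas of size $n^{1+\delta}$. Their Tseitin encodings are too large to benefit from the algorithm in Section 2.1. We know of no $2^{(1-\Omega(1))n}$-time algorithm for them, for any $\delta>0$.

The reduction needs a probabilistically checkable proof that adds only $o(n)$ bits to the witness. The construction of Ben-Sasson et al. (2016) loses a constant factor in length, and that of Ron-Zewi and Rothblum (2020) is interactive. Appendix B therefore proves the version we need, which serves here only as a tool.

**Lemma 5.** *For every $\varepsilon>0$ there are $\delta>0$ and a deterministic polynomial-time map with the following properties for large $n$. It takes a formula with $n$ variables and at most $n^{1+\delta}$ nodes. It outputs at most $n^{1+\varepsilon}$ tests on $n+O(n^{1-\delta})$ Boolean variables, each a circuit of size at most $n^\varepsilon$.*

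- *If the formula is satisfiable, some assignment passes every test.*
- *Otherwise, every assignment fails at least $n^{1-\varepsilon}$ tests.*

**Theorem 6.** *For every regime with $\lambda>1$ there is $\delta>0$ such that satisfiability of formulas with $n$ variables and size $n^{1+\delta}$ reduces to $\Delta$-gap SMC in that regime. The reduction is deterministic and runs in polynomial time. It produces one predicate, $n+o(n)$ decision variables and $o(n)$ counting variables.*

*Proof.* Apply Lemma 5 with a small $\varepsilon$. Its variables, together with $b_1$, are the decision variables, and $\phi=b_1$.

Let $B$ be the largest power of two that is at most $n^{1-\varepsilon}/\Delta$. Divide the tests into $g=O(\Delta n^{2\varepsilon})$ groups of size $B$, padding with tests that always pass.

Represent a test by the list of its description bits and its input variables. Give each group a selector over these lists. Feed its output to a universal circuit of size $n^{O(\varepsilon)}$, and require that circuit to accept. The number of counting variables is

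$$n^{\beta+(1-\beta)/(w-1)+O(\varepsilon)},$$

which is $o(n^\alpha)$ for small $\varepsilon$, by (3).

If $\mathbf x$ fails $F_j$ tests in group $j$, then

$$Z(\mathbf x)=\prod_j(B-F_j)\le B^g\exp\Big(-\sum_jF_j/B\Big).$$

Set $2^{q+\Delta}=B^g$. A satisfiable formula gives an $\mathbf x$ with $Z(\mathbf x)=2^{q+\Delta}$. An unsatisfiable one gives $Z(\mathbf x)\le e^{-\Delta}B^g<2^q$ for every $\mathbf x$. ∎

**Result Analysis.** Suppose that, for every $\delta>0$, satisfiability of size-$n^{1+\delta}$ formulas needs time $2^{(1-o(1))n}$. Granting the algorithm in Section 2.1, the complexity of approximate SMC then jumps at $\lambda=1$, from $2^{o(n)}$ to at least $2^{(1-o(1))n}$. Under the same supposition, a single 3-CNF predicate already forces essentially exhaustive search. This holds even for the approximation factor $2^{n^\beta}$, for any fixed $\beta<1$.

## 7 Conclusion

For bounded-width one-sided SMC, the quantity $m^{w-1}/\Delta^{w-2}$ decides whether counting predicates can be removed with subexponentially many SAT calls and no blow-up in variables. When it is polynomially below $n$, they can. When it is polynomially above $n$, every such bounded-width embedding pays a polynomial factor in the worst case. Embeddings that keep the input width pay nearly as much as XOR-SMC.

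The results leave a factor of about $(n/\Delta)^{1/w}$ between the upper and lower bounds, and they do not cover the boundary $\lambda=1$. The unconditional bound concerns variables rather than clauses, and it does not extend to CNFs of unbounded width.

## Appendix A: Proof of Lemma 1

Regard clauses as sets of literals. A formula with an empty clause is trivial, so assume there is none. Throughout, delete any clause that properly contains another.

For a nonempty set $h$ of literals and $|h|<i\le r$, call $(h,i)$ *heavy* if at least $D^{i-|h|}$ clauses of size $i$ contain $h$. If no pair is heavy, output the formula. It has at most $2vD^{i-1}$ clauses of size $i$, and so at most $3^rvD^{r-1}$ in total.

Otherwise choose a heavy pair with $i$ minimal and, subject to that, $|h|$ maximal. Branch in two ways:

- The *heart* branch adds the clause $h$.
- The *petal* branch adds $C\setminus h$ for every clause $C\supset h$ of size $i$.

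The current formula is the disjunction of the two branches. An added clause is a proper subset of a present clause, so it contains no present clause. Once it is added, some subset of it is always present. Hence no clause is added twice along a path, and paths have length at most $(2v+1)^r$.

**Invariant.** For every nonempty $h'$ and every $j>|h'|$, at most $2D^{j-|h'|}$ of the added clauses of size $j$ that are still present contain $h'$.

This number grows only in a step that adds clauses of size $j$. In such a step $j<i$, so beforehand fewer than $D^{j-|h'|}$ clauses of size $j$ contain $h'$. A heart step adds one clause. In a petal step, the new clauses containing $h'$ come from size-$i$ clauses containing $h\cup h'$. By maximality of $|h|$, there are fewer than $D^{j-|h'|}$ of them. This proves the invariant.

Let $K_j$ count the clauses of size $j$ added along a path. Each one survives to the output or is deleted by a smaller added clause. Therefore

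$$K_j\le2vD^{j-1}+\sum_{l<j}2D^{j-l}K_l,$$

and induction gives $K_j\le2\cdot3^{j-1}vD^{j-1}$.

A petal step that adds clauses of size $j$ adds at least $D^j$ of them. A path thus has at most $\sum_jK_j/D^j\le3^rv/D$ petal steps. Their positions determine the path, so there are at most $((2v+1)^r+1)^{3^rv/D}$ outputs. ∎

## Appendix B: Proof of Lemma 5

The construction uses arithmetization and line tests (Babai et al. 1991), routing (Polishchuk and Spielman 1994) and vanishing certificates (Ben-Sasson and Sudan 2008). The large tables are never stored. Their entries are recovered locally from multiplicity codes (Kopparty, Saraf and Yekhanin 2014).

Notation is local to this appendix. Let $d$ be a large constant depending on $\varepsilon$, and let $\delta=1/(4d^3)$. Multiplicative constants may depend on $d$. The exponents in $q^{O(1)}$ do not.

### B.1 Arithmetization

Scan the formula from the leaves upward. Mark a gate when at least $n^{2\delta}$ nodes of its subtree are not yet at or below a marked gate. At most $n^{1-\delta}$ gates are marked. The *base string* lists the values of the inputs and the marked gates. Every node's value is computed from it by a circuit of size $O(n^{2\delta})$.

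Let $\Phi$ be the Tseitin encoding asserting that the formula is true. Repeat literals so that every clause has three.

For a power of two $q$, put

$$H=\mathbb F_q,\qquad\mathbb F=\mathbb F_{q^2},\qquad s=\lfloor q^{1/d^2}\rfloor,\qquad I=\{\kappa\in\mathbb N^d:|\kappa|<s\}.$$

Then $|I|=\Theta(s^d)$ and $|I|\le s^d\le q$. Take the least $q$ for which $N=|I|q^d\ge5n^{1+\delta}$. We have $N=\Theta(n^{1+\delta})$, $q^d\le N\le q^{d+1}$ and $n^{2\delta}\le q$.

Repeat clauses until there are $N$, and index them by $I\times H^d$. Literal occurrences are then indexed by $J\times H^d$, where $J=[3]\times I$. Let $\pi$ be a permutation whose cycles are the sets of occurrences of each variable. Let $\tau$ assign to each occurrence the bit that satisfies it.

The formula $\Phi$ is satisfiable exactly when some $u:J\times H^d\to\mathbb F$ has $u\circ\pi=u$ and agrees with $\tau$ somewhere in every clause. Values outside $\{0,1\}$ do no harm, since they can be replaced arbitrarily.

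We can factor $\pi=\pi_1\circ\dots\circ\pi_L$, with $L=2d-1$, so that $\pi_j$ changes only the $J$-coordinate and one grid coordinate $i_j$. To see this, consider a permutation of any set $X\times H$. Join each point's $X$-coordinate to that of its image. This gives a $q$-regular bipartite multigraph, which has a proper edge colouring by $H$. Routing each point through its colour gives three permutations that change only $H$, only $X$ and only $H$, respectively. Recurse on the middle one, using the same order of coordinates in every slice.

Put $u_0=u$ and $u_j=u_{j-1}\circ\pi_j$. We represent $u_j(\mu,\cdot)$ by a polynomial $U_{j,\mu}$ in $d$ variables, identifying $U_{L,\mu}$ with $U_{0,\mu}$. Define $O(|I|)$ *check polynomials*:

$$U_{j,\mu}(X)-\sum_{\mu'\in J,\,h\in H}c_{j,\mu,\mu',h}(X)\,U_{j-1,\mu'}(X[i_j\leftarrow h])\qquad(1\le j\le L,\ \mu\in J),$$

$$\prod_{c=1}^3\big(U_{0,(c,\kappa)}(X)-\hat\tau_{c,\kappa}(X)\big)\qquad(\kappa\in I).$$

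Here $c_{j,\mu,\mu',h}$ interpolates, over $a\in H^d$, the indicator of $\pi_j(\mu,a)=(\mu',a[i_j\leftarrow h])$. Likewise $\hat\tau$ interpolates $\tau$. Both have individual degrees below $q$.

Thus $\Phi$ is satisfiable exactly when some choice of the $U_{j,\mu}$ makes every check polynomial vanish on $H^d$.

### B.2 Local Access with Little Storage

Hasse derivatives are defined by $P(X+Y)=\sum_\kappa P^{(\kappa)}(X)Y^\kappa$.

**Claim 1.** *Any tables $w_\kappa:H^d\to H$, for $\kappa\in I$, are the derivatives $P^{(\kappa)}$ on $H^d$ of some polynomial $P$ of total degree below $(s+d)q$. For $z\in\mathbb F^d$ and $\kappa\in I$, the value $P^{(\kappa)}(z)$ is a linear combination of $O(q^4)$ values $P^{(\kappa')}(a)$ with $a\in H^d$ and $|\kappa'|<s+d$. The combination is independent of $P$ and computable in polynomial time.*

*Proof.* The Chinese remainder theorem gives a polynomial with the prescribed derivatives. By repeated division, write it as

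$$\sum_\kappa W_\kappa(X)\prod_i(X_i^q-X_i)^{\kappa_i},$$

where each $W_\kappa$ has individual degrees below $q$. Terms with $|\kappa|\ge s$ vanish to order $s$ on $H^d$, so we drop them. What remains has total degree below $(s+d)q$.

Fix $\omega\in\mathbb F\setminus H$ and write $z=a+\omega b$ with $a,b\in H^d$. For $v\in H^d$, let

$$Q_v(T_1,T_2)=P(a+T_1b+T_2v).$$

Its derivatives of order below $s+d$ on $H^2$ are linear combinations of $O(s^dq^2)$ of the allowed values.

The multiplicities of a nonzero bivariate polynomial of degree $D$ on $H^2$ sum to at most $Dq$ (Dvir et al. 2013). Since $\deg Q_v<(s+d)q$, these derivatives determine $Q_v$ linearly. In particular, they determine

$$Q_v(\omega,T)=\sum_\kappa P^{(\kappa)}(z)\,v^\kappa\,T^{|\kappa|}.$$

Let $v$ range over a subgrid of side $s$. Interpolating the coefficient of each $T^j$ with $j<s$ recovers every $P^{(\kappa)}(z)$ with $\kappa\in I$. In total we use $O(s^{2d}q^2)=O(q^4)$ values. ∎

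Given a satisfying assignment, apply Claim 1 for each $j<L$ and $c\in[3]$ to the tables $u_j((c,\kappa),\cdot)$. Set $U_{j,(c,\kappa)}=P^{(\kappa)}$.

The derivatives of order below $s$ on $H^d$ are node values, which come from the base string. We store only the derivatives of orders $s,\dots,s+d-1$. These amount to $O(s^{d-1}q^d)=O(N/s)$ field elements.

Let $\Lambda=3(s+d)q$, and fix $S$ with $H\subseteq S\subseteq\mathbb F$ and $|S|=6\Lambda$. For an *arbitrary* stored string, the same linear combinations define tables $\tilde U_{j,\mu}:S^d\to\mathbb F$. Each entry is computed by a circuit of size $q^{O(1)}$.

### B.3 The Tests

Put $t=\lceil q/s^d\rceil$. For a satisfying assignment, each check polynomial $E$ has individual degrees below $\Lambda$ and vanishes on $H^d$. For each $i\le d$ and $0\le p<t$, division therefore gives

$$\sum_{h\in H}h^pE(X[i\leftarrow h])=\sum_{i'\ne i}(X_{i'}^q-X_{i'})\,G_{E,i,p,i'}(X_{-i}),\tag{5}$$

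with $0^0=1$. Each $G$ has $d-1$ variables and individual degrees below $\Lambda$. Store all the $G$ as tables on $S^{d-1}$. This takes $O(|I|\,t\,|S|^{d-1})=O(N/s)$ field elements.

Since $s=\Omega(N^{1/(d^2(d+1))})$, the total number of stored bits is

$$n+n^{1-\delta}+O(N\log q/s)=n+O(n^{1-\delta}).$$

There are three kinds of tests, all evaluated from the tables.

1. For each table $\tilde U$ or $G$ and each axis-parallel line in its domain, check that the restriction has degree below $\Lambda$.
2. For each identity (5) and each point of $S^{d-1}$, check the identity at that point.
3. For each check polynomial and each point of $H^d$, check that its value is zero.

There are $O(N)$ tests, each of size $q^{O(1)}$. For large $d$, these quantities meet the bounds of the lemma. A satisfying assignment yields a string that passes every test.

### B.4 Soundness

Call a polynomial *low-degree* if its individual degrees are below $\Lambda$. Call an axis-parallel line *bad* if it fails the first test. We use the standard fact that a nonzero polynomial with individual degrees below $|S|/2$ is nonzero on at least a $2^{-e}$ fraction of $S^e$.

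**Claim 2.** *For each $e$ there is a constant $C_e$ with the following property. Suppose $F:S^e\to\mathbb F$ has at most $\xi|S|^{e-1}$ bad lines, where $\xi\le1/(C_e|S|)$. Then $F$ differs from a low-degree polynomial in at most $C_e\xi|S|^e$ points.*

*Proof.* For $e=1$, take $C_1=2$; then there is no bad line. For $e>1$, write $C=C_{e-1}$ and take $C_e=2^{e+1}C$.

Slice along the last coordinate. By Markov's inequality, at least three quarters of the slices meet the inductive hypothesis. Call these slices *usable*, and let $g_v$ be the polynomial for usable slice $v$. Across all usable slices, $F$ disagrees with the $g_v$ in at most $C\xi|S|^e$ points.

Let $g$ be the low-degree polynomial that agrees with the $g_v$ on some $\Lambda$ usable slices. Consider a line in the last direction that is not bad and contains no disagreement. On this line $g=F$, so $g$ agrees there with every usable $g_v$. The remaining lines form a fraction at most $\xi+C\xi|S|\le2^{-e}$. Hence $g(\cdot,v)=g_v$ as polynomials, for every usable $v$.

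Now suppose a line in the last direction is not bad, but $F\ne g$ on it. The two then differ in at least $|S|/2$ of its points, and at least $|S|/4$ of these lie in usable slices. There are at most $4C\xi|S|^{e-1}$ such lines. Adding the bad lines, $F$ and $g$ differ in at most $(4C+1)\xi|S|^e\le C_e\xi|S|^e$ points. ∎

Suppose a string fails fewer than $q^{d-8}$ tests. By Claim 2 and $|S|\le q^2$, every table differs from a low-degree polynomial in $O(q^{d-6})$ entries. Form the check polynomials and both sides of (5) from these polynomials. All have individual degrees below $3\Lambda=|S|/2$.

A fixed identity (5) involves $O(q)$ tables, and each wrong entry affects at most $|S|\le q^2$ of its test points. The identity therefore holds at all but $O(q^{d-3})$ points of $S^{d-1}$, so it holds identically. The same count shows that each check polynomial $E$ is nonzero at only $O(q^{d-3})$ points of $H^d$.

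The right side of (5) vanishes on $H^{d-1}$. So on every axis-parallel line of $H^d$, the values of $E$ satisfy $t$ Vandermonde equations. Each such line has either no nonzero value or more than $t$ of them. By induction on the dimension, either $E$ vanishes on $H^d$ or it has at least

$$t^d\ge q^d/s^{d^2}\ge q^{d-1}$$

nonzero values there. The second case has been excluded. Thus every check polynomial vanishes on $H^d$, and $\Phi$ is satisfiable.

For an unsatisfiable formula, every string therefore fails at least $q^{d-8}\ge N^{(d-8)/(d+1)}$ tests. This is at least $n^{1-\varepsilon}$ when $d$ is large. ∎
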